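# A Short Proof that the Polyhedral Bounds on the Max-Cut Coincide

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Poljak showed that the odd cycle relaxation, the cycle relaxation and the metric polytope give the same upper bound on the maximum cut of a graph with nonnegative edge weights. We derive his theorem from one observation: at a coordinatewise maximal point of the odd cycle relaxation, each cycle inequality is either trivial or is the inequality of an odd closed walk. The proof needs neither linear programming duality nor Barahona's projection theorem. We also give a closed formula for a point of the metric polytope that dominates a given point of the odd cycle relaxation.

## 1. The max-cut problem and its linear relaxations

Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, and $w\in\mathbb R^E$ is a vector of nonnegative weights, extended by zeros to the other edges of $K_n$. The max-cut problem asks for a cut of largest weight. Upper bounds come from maximizing $wx$ subject to inequalities that hold for all cuts. We consider three families, identifying cycles with their edge sets:

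$$0\le x_e\le 1 \qquad (e\in E), \tag{1}$$

$$\sum_{e\in C}(1-x_e)\ge 1 \qquad (C \text{ an odd cycle}), \tag{2}$$

$$\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ge 1 \qquad (C \text{ a cycle},\ F\subseteq C,\ |F| \text{ odd}). \tag{3}$$

The last two are the usual inequalities $x(C)\le |C|-1$ and $x(F)-x(C\setminus F)\le |F|-1$, rearranged. In the notation of [6],

- $Q(G)$ is the polytope given by (1) and (2),
- $S(G)$ is the polytope given by (1) and (3),
- $M_n=S(K_n)$ is the *metric polytope*.

The polytope $Q(G)$ was studied by Grötschel and Pulleyblank [3], and $S(G)$ by Barahona and Mahjoub [2]. Taking $F=C$ in (3) shows that $S(G)\subseteq Q(G)$.

Poljak [6, Theorem 4] proved that $wx$ has the same maximum over all three polytopes. He scales an optimal dual solution to integers and normalizes it. He then rewrites it using a minimal counterexample, an ordering of signed cycle vectors and a parity case analysis. To reach $M_n$, he cites Barahona's theorem [1] that $S(G)$ is a projection of $M_n$. The proof in Section 2 uses none of these steps and relies on no cited result.

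The closest argument known to us concerns the multicut problem. Lange, Karrenbauer and Andres [4] showed that its cycle relaxation needs only the cycles with exactly one negative edge. As we recall their proof, it repeatedly exchanges an edge of a violated cycle for the rest of a tight cycle, and the idea of this exchange should be credited to them. In Lemma 2 below, working with closed walks allows all exchanges to be made at once, with no iteration and no attention to how the cycles overlap.

Michini [5] studied the metric polytope under weights of arbitrary sign, and characterized the sign patterns for which all optimal vertices are integral. We have not been able to examine the proofs in [5], so we cannot exclude an overlap with them. Our direct comparison is with the proof in [6].

## 2. Equality of the polyhedral bounds

Given $x\in Q(G)$, let each edge $e$ have *cost* $1-x_e\ge0$. The cost of a walk is the sum of the costs of its steps, so repeated edges are counted repeatedly. A walk is *odd* or *even* according to its number of steps. We start with a standard fact.

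**Lemma 1.** *If $x\in Q(G)$, then every odd closed walk costs at least $1$.*

**Proof.** An odd closed walk that is not a cycle splits at a repeated vertex into two closed walks with fewer steps. One of them is odd, and it costs no more than the original walk. Continuing, we reach an odd cycle, and (2) applies. ∎

Call $x\in Q(G)$ *maximal* if no other $y\in Q(G)$ satisfies $y\ge x$ coordinatewise.

**Lemma 2.** *For every graph $G$, each maximal point of $Q(G)$ belongs to $S(G)$.*

**Proof.** Let $x$ be maximal, and fix $C$ and $F$ as in (3). All terms of (3) are nonnegative, so (3) holds if $x_e=1$ for some $e\in C\setminus F$.

Otherwise, consider any $e\in C\setminus F$. The coordinate $x_e<1$ cannot be increased, so $e$ lies on an odd cycle for which (2) is tight. The rest of that cycle is an even path $P_e$ between the ends of $e$, of cost $1-(1-x_e)=x_e$.

Now walk around $C$, taking $P_e$ in place of each $e\in C\setminus F$. This closed walk is odd because $|F|$ is odd, and its cost is exactly the left side of (3). By Lemma 1, the cost is at least $1$. ∎

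**Theorem 3.** ([6]) *For every graph $G$ on $n$ vertices and all nonnegative real edge weights $w$,*

$$\max_{x\in Q(G)}wx=\max_{x\in S(G)}wx=\max_{x\in M_n}wx .$$

**Proof.** A point of $M_n$ restricts on $E$ to a point of $S(G)$, and $S(G)\subseteq Q(G)$. Hence

$$\max_{M_n}wx\le\max_{S(G)}wx\le\max_{Q(G)}wx .$$

Conversely, extend any $x\in Q(G)$ by zeros to $K_n$. Each new edge costs $1$, so the extension lies in $Q(K_n)$. In the polytope $\{y\in Q(K_n): y\ge x\}$, choose $y$ with the largest sum of coordinates. Then $y$ is maximal in $Q(K_n)$, so $y\in S(K_n)=M_n$ by Lemma 2. Finally, $wy\ge wx$ because $w\ge0$. ∎

For positive weights, the argument also identifies the optimal solutions.

**Corollary 4.** *If $w_e>0$ for all $e\in E$, then $wx$ has the same set of maximizers over $Q(G)$ as over $S(G)$.*

**Proof.** A maximizer over $Q(G)$ is a maximal point, so it lies in $S(G)$. A maximizer over $S(G)$ lies in $Q(G)$, and the two maxima are equal. ∎

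**Remark.** For $n\ge3$, the polytope $M_n$ is often defined by the triangle inequalities

$$x_{ij}+x_{ik}+x_{jk}\le2,\qquad x_{ij}\le x_{ik}+x_{jk}\qquad(i,j,k\text{ distinct}),$$

which are the instances of (3) with $|C|=3$. We recall why the definitions agree (cf. [2]). Each bound in (1) follows by adding two triangle inequalities. A longer cycle $C$ of $K_n$ is split by a chord $f$ into shorter cycles $C_1$ and $C_2$, labelled so that $|F\cap C_1|$ is odd. Add the inequalities (3) for $(C_1,F\cap C_1)$ and $(C_2,(F\cap C_2)\cup\{f\})$. The chord contributes $x_f+(1-x_f)=1$, which leaves (3) for $(C,F)$. So all of (3) follows by induction on $|C|$.

## 3. An explicit point of the metric polytope

The proof of Theorem 3 is complete. In this section we show that a point of $M_n$ dominating $x$ can also be written down directly. This gives a second proof, which uses only Lemma 1 and involves neither maximal points nor tight cycles.

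Fix $x\in Q(G)$. For $i\ne j$, let $a_{ij}$ and $b_{ij}$ be the least costs of an even and an odd walk from $i$ to $j$ in $G$, with value $\infty$ if there is no such walk. These are shortest path distances in the bipartite double cover of $G$. Distances with prescribed parity are the usual tool for separating (2) and (3); see [3] and [2].

Lemma 1 gives $a_{ij}+b_{ij}\ge1$. We may therefore define $y_{ij}$ as the number nearest to $\frac12$ that satisfies

$$1-b_{ij}\le y_{ij}\le a_{ij}. \tag{4}$$

Explicitly,

$$y_{ij}=\begin{cases}a_{ij}&\text{if } a_{ij}<\frac12,\\[2pt] 1-b_{ij}&\text{if } b_{ij}<\frac12,\\[2pt] \frac12&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 5.** *For every $x\in Q(G)$, the vector $y$ given by (5) lies in $M_n$ and satisfies $y_e\ge x_e$ for all $e\in E$.*

**Proof.** By (5), $0\le y\le1$. An edge $e\in E$ is itself an odd walk, so $y_e\ge1-b_e\ge x_e$.

Consider (3) for $y$, a cycle $C$ of $K_n$ and an odd subset $F\subseteq C$. If two of its terms are at least $\frac12$, it holds. Otherwise, choose $f\in C$ so that the term of every edge $e\ne f$ is less than $\frac12$. By (5), that term equals $b_e$ for $e\in F$ and $a_e$ for $e\notin F$. Joining the corresponding walks along $C-f$ gives a walk in $G$ between the ends of $f$, whose cost $L$ is the sum of these terms.

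If $f\in F$, this walk is even, and (4) gives $L\ge a_f\ge y_f$. If $f\notin F$, it is odd, and (4) gives $L\ge b_f\ge1-y_f$. In either case, $L$ plus the term of $f$ is at least $1$. ∎

**Example.** Suppose that the shortest odd cycle of $G$ has $2\ell+1$ edges, and take $x_e=\frac{2\ell}{2\ell+1}$ for all $e\in E$. For vertices $i,j$ at distance $d\le\ell$, formula (5) gives $\frac{d}{2\ell+1}$ if $d$ is even and $1-\frac{d}{2\ell+1}$ if $d$ is odd. All other pairs receive $\frac12$. The Example in Section 2 of [6] gives the same vector with $\frac{\ell+1}{2\ell+1}$ in place of $\frac12$. Theorem 5 thus extends that construction from a constant vector to every point of $Q(G)$. ∎

## References

[1] F. Barahona, On cuts and matchings in planar graphs, *Mathematical Programming* **60**(1993), 53–68.

[2] F. Barahona and A. R. Mahjoub, On the cut polytope, *Mathematical Programming* **36**(1986), 157–173.

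[3] M. Grötschel and W. R. Pulleyblank, Weakly bipartite graphs and the max-cut problem, *Operations Research Letters* **1**(1981), 23–27.

[4] J.-H. Lange, A. Karrenbauer and B. Andres, Partial optimality and fast lower bounds for weighted correlation clustering, in: *Proc. 35th International Conference on Machine Learning*, PMLR **80**(2018), 2892–2901.

[5] C. Michini, Tight cycle relaxations for the cut polytope, preprint, Optimization Online, 2016, revised 2021.

[6] S. Poljak, Polyhedral and eigenvalue approximations of the max-cut problem, in: *Sets, Graphs and Numbers* (Budapest, 1991), Colloq. Math. Soc. János Bolyai **60**, North-Holland, 1992, 569–581.
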